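# A SHORT PROOF OF KUSHNER'S OPTIMALITY CONDITION FOR THE AVERAGE COST PROBLEM WITH A DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kushner gave a necessary and sufficient condition for a stationary feedback control to minimize the average cost per unit time of a nondegenerate diffusion with controlled drift. We give a short proof under his hypotheses: a uniformly continuous diffusion matrix, measurable drift and cost, bounded cost and control term, and two Liapunov conditions that hold uniformly in the control. The proof rests on linear Dirichlet problems in balls and the elliptic maximum principle. It uses no ergodic theorem, Harnack inequality, discounting or martingale representation theorem. It also yields the invariant measure and an optimal stationary control, the latter without Kushner's convexity assumption.

## 1. Introduction

Our object is a short proof of the main result of Kushner [1, Theorem 6.1], which characterizes the optimal controls for the average cost per unit time problem. That result is Theorem 6.1 below. It follows in a few lines from Lemma 2.1 (a Liouville property) and Theorem 3.1 (solution of the Poisson equation). Theorem 5.1 shows that the functions so constructed are the ones defined in [1]. Theorems 3.2 (the invariant measure) and 4.1 (existence of an optimal control) come from the same argument.

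Let $\mathscr U$ be a compact set in a Euclidean space. An *admissible control* is a Borel function $u:R^r\to\mathscr U$. Write $b^u(x)=b(x,u(x))$ and $k^u(x)=k(x,u(x))$. The system and its differential generator are

$$dx(t)=[f(x(t))+b^u(x(t))]\,dt+\sigma(x(t))\,dw(t),\qquad x(0)=x,\tag{1.1}$$

$$\mathscr L^u=\sum_{i,j}a_{ij}\frac{\partial^2}{\partial x_i\partial x_j}+\sum_i(f_i+b_i^u)\frac{\partial}{\partial x_i},\qquad a=\sigma\sigma'/2 .$$

The following conditions, labelled as in [1], are assumed throughout.

**(A1)** The matrix function $\sigma$ is bounded, uniformly continuous and uniformly positive definite.

**(A2)** The functions $f,b,k$ are Borel, and $f$ is locally bounded. Both $b(x,z)$ and $k(x,z)$ are bounded, and are continuous in $z\in\mathscr U$ for each $x$.

**(A4)** There are a $C^2$ function $W_1\ge0$ tending to infinity with $|x|$, a compact set $K_1$ and an $\varepsilon>0$ such that $\mathscr L^uW_1\le-\varepsilon$ off $K_1$ for all admissible $u$.

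**(A5)** There are $c_2,\alpha>0$ such that $\mathscr L^u(W_1^2)\le c_2-\alpha W_1$ for all admissible $u$.

We will not need the convexity condition (A3) of [1], nor the conditions there that $\mathscr U$ be convex and contain $0$ and that $b(x,0)=0$.

The cost is

$$\theta(u)=\lim_{T\to\infty}\frac1T E_x^u\int_0^Tk^u(x(s))\,ds .\tag{1.2}$$

We will show that the limit exists and does not depend on $x$. A control is *optimal* if it minimizes $\theta$ over the admissible controls.

To each $u$, Kushner attaches a function $V^u$ and the integrand $\psi^u$ of an associated martingale (see Section 5). His theorem says that $u$ is optimal if and only if, for every admissible $v$,

$$e^{u,v}\equiv(k^u-k^v)+\psi^u(b^u-b^v)\le0\quad\text{a.e.}\tag{1.3}$$

The idea of our proof is this. Suppose that $\mathscr L^uV^u+k^u=\theta(u)$ and that $\psi^u$ is the gradient of $V^u$. Then

$$\mathscr L^v(V^u-V^v)=\theta(u)-\theta(v)-e^{u,v}.$$

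By the Liouville property, the left side cannot keep one sign unless it vanishes. This gives necessity and sufficiency at once.

The proof in [1] uses Khasminskii's construction of the invariant measure [2], ergodic theorems for the process and for an embedded chain, Girsanov's transformation, and representation theorems for martingales and additive functionals. The standard modern treatment [3, Chapter 3], for locally Lipschitz data, uses discounted problems, Harnack's inequality and the invariant measures. An analytic treatment for coercive costs, also through discounting, is in [4]. The Poisson equation in the whole space, with the right side centered by the invariant measure, is studied in [5], [6].

The work closest in method is that of Bardi and Cesaroni [7]. They prove Liouville theorems by means of a Liapunov function, and solve ergodic Bellman equations with continuous coefficients by discounting and Krylov–Safonov estimates. Lemma 2.1 is a linear version of their Theorem 2.1, with the same proof. The rescaling by contradiction in Theorem 3.1 is a familiar device in that literature. Adjusting a constant in a Dirichlet problem so as to prescribe the value at the origin occurs, for risk-sensitive control, in [8]. The improvement of a control in Theorem 6.1 is Howard's [9], as in [1]. The present contribution is to combine these devices so that the average cost comes out of two linear Dirichlet problems, before any ergodic property is known, and so that optimality is decided without integrating against an invariant measure.

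Section 2 lists the standard facts that we use and proves the Liouville property. Sections 3, 4, 5 and 6 treat, in turn, the Poisson equation, the existence of an optimal control, the functions $V^u$ and $\psi^u$, and the optimality condition. Section 4 is not used afterwards. No result of [1] is assumed.

## 2. The Solution to (1.1) and a Liouville Property

Fix a closed ball $B$ centered at $0$, so large that for all admissible $u$

$$\mathscr L^uW_1\le-\varepsilon\ \text{ and }\ \mathscr L^u(W_1^2)\le0\ \text{ off }B,\qquad \mathscr L^u(W_1^2)\le c_2\ \text{ on }R^r.\tag{2.1}$$

As in [1], (1.1) is understood as a martingale problem. It has a unique solution, which is strong Markov and, by the last inequality in (2.1), does not explode [10, Chapters 7 and 10]. Let $D_n=\{|x|<n\}$, let $\rho_n$ be the exit time from $D_n$, and put $\rho_\infty=\infty$.

Fix $p>r$. For open $D$, let $\mathscr S(D)$ be the Sobolev space $W^{2,p}_{\rm loc}(D)$. Its elements are $C^1$, and gradients are written as row vectors. Differential equations and inequalities are meant almost everywhere, and $\|\cdot\|$ is the supremum norm.

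We use four textbook facts. They hold for any operator with our $a$ and a locally bounded Borel drift, and none involves recurrence or behavior at infinity.

**(F1)** *Dirichlet problem* [11, Corollary 9.18]. If $D$ is an open ball, $g$ is bounded and Borel, and $\phi\in C(\partial D)$, then some $Z\in\mathscr S(D)\cap C(\bar D)$ satisfies $\mathscr L^uZ=-g$ in $D$ and $Z=\phi$ on $\partial D$.

**(F2)** *Maximum principles* [11, Theorems 9.1 and 9.6]. Let $Z\in\mathscr S(D)$ and $\mathscr L^uZ\le0$. If $D$ is bounded and $Z\in C(\bar D)$, then $Z\ge\min_{\partial D}Z$. If $D$ is connected and $Z$ attains its infimum in $D$, then $Z$ is constant.

**(F3)** *Compactness* [11, Theorems 9.11 and 7.26]. Suppose that, on each ball with closure in $D$, the Sobolev functions $Z_n$ are defined for large $n$, and $Z_n$ and $\mathscr L^{u_n}Z_n$ are bounded uniformly in $n$. Then a subsequence converges to some $Z\in\mathscr S(D)$, in $C^1_{\rm loc}$ and weakly in $W^{2,p}_{\rm loc}$. In particular, if $u_n\equiv u$, then $\mathscr L^uZ_n\to\mathscr L^uZ$ weakly along the subsequence.

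**(F4)** *Itô–Krylov formula* [12, Theorem 2.10.1]. For $Z\in\mathscr S(D)$, we have $dZ(x(t))=\mathscr L^uZ\,dt+\nabla Z\,\sigma\,dw$ up to the exit time from any ball with closure in $D$.

Let $\mathscr V$ be the linear space of those $Z\in\mathscr S(R^r)$ for which $|Z|/(1+W_1)$ is bounded.

**Lemma 2.1.** *Assume (A1)–(A2), (A4)–(A5). Let $Z\in\mathscr V$. If $\mathscr L^uZ\le0$ a.e., or if $\mathscr L^uZ\ge0$ a.e., then $Z$ is constant, and so $\mathscr L^uZ=0$ a.e.*

**Proof.** We may suppose that $\mathscr L^uZ\le0$. For $\delta>0$, the function $Z+\delta W_1^2$ tends to $+\infty$ at infinity, and $\mathscr L^u(Z+\delta W_1^2)\le0$ off $B$. Applying (F2) in $D_n\setminus B$ for large $n$ gives $Z+\delta W_1^2\ge\min_BZ$ off $B$. Let $\delta\to0$. Then $Z$ attains its infimum over $R^r$ in $B$, and is constant by (F2). Q.E.D.

**Lemma 2.2.** *Assume (A1)–(A2), (A4)–(A5). Let $V\in\mathscr V$, with $\mathscr L^uV$ bounded. There is a constant $C$ such that, for each stopping time $\rho$ with $E_x^u\rho<\infty$,*

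$$E_x^uV^2(x(\rho\wedge\rho_n))\le C\,[1+W_1^2(x)+E_x^u\rho],\qquad n\le\infty,\tag{2.2}$$

$$E_x^uV(x(\rho))=V(x)+E_x^u\int_0^\rho\mathscr L^uV(x(s))\,ds.\tag{2.3}$$

**Proof.** For finite $n$, Itô's formula and (2.1) give $E_x^uW_1^2(x(\rho\wedge\rho_n))\le W_1^2(x)+c_2E_x^u\rho$. This proves (2.2), the case $n=\infty$ following by Fatou's lemma. By (F4), (2.3) holds with $\rho\wedge\rho_n$ in place of $\rho$. Now let $n\to\infty$, using the uniform integrability given by (2.2). Q.E.D.

## 3. The Poisson Equation and the Invariant Measure

**Theorem 3.1.** *Assume (A1)–(A2), (A4)–(A5). For each admissible $u$ and bounded Borel $g$, there is exactly one pair $(V,\lambda)\in\mathscr V\times R$ such that*

$$\mathscr L^uV+g=\lambda,\qquad V(0)=0.\tag{3.1}$$

*With $C_g=2\|g\|/\varepsilon$, it satisfies*

$$|V|\le\max_B|V|+C_gW_1,\tag{3.2}$$

$$\lambda=\lim_{T\to\infty}\frac1TE_x^u\int_0^Tg(x(s))\,ds\quad\text{for every }x.\tag{3.3}$$

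**Proof.** For $D_n\supset B$, use (F1) to solve $\mathscr L^uY_n=-g$ and $\mathscr L^uS_n=-1$ in $D_n$, with zero boundary values. By (F2), $S_n>0$ and $|Y_n|\le\|g\|S_n$ in $D_n$. Set

$$\lambda_n=Y_n(0)/S_n(0),\qquad V_n=Y_n-\lambda_nS_n,\qquad m_n=\max_B|V_n|.$$

Then $|\lambda_n|\le\|g\|$, and $V_n$ vanishes at $0$ and on $\partial D_n$. Also $\mathscr L^uV_n=\lambda_n-g$, so that $\mathscr L^u(C_gW_1\pm V_n)\le0$ in $D_n\setminus B$. By (F2),

$$|V_n|\le m_n+C_gW_1\quad\text{in }D_n.\tag{3.4}$$

Suppose that $m_n\to\infty$ along a subsequence. By (3.4) and (F3), the functions $V_n/m_n$ have a subsequential limit $Z$ on $R^r$ with

$$\mathscr L^uZ=0,\qquad |Z|\le1,\qquad \max_B|Z|=1,\qquad Z(0)=0.\tag{3.5}$$

Thus $Z$ is not constant but attains an extremum, contrary to (F2). So $\{m_n\}$ is bounded. By (3.4) and (F3) again, a subsequence of $(V_n,\lambda_n)$ converges to a pair satisfying (3.1) and (3.2).

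Uniqueness follows from Lemma 2.1, applied to the difference of two solutions. Finally, take $\rho=T$ in Lemma 2.2:

$$E_x^u\int_0^T[g(x(s))-\lambda]\,ds=V(x)-E_x^uV(x(T))=O(\sqrt T),\qquad T\to\infty .$$

This proves (3.3). Q.E.D.

In particular, the limit (1.2) exists and does not depend on $x$. Writing $V_u$ for the solution with $g=k^u$, we have

$$\mathscr L^uV_u+k^u=\theta(u),\qquad V_u\in\mathscr V.\tag{3.6}$$

The next theorem gives the other expression for the cost used in [1], namely $\theta(u)=\int k^u\,d\mu_u$.

**Theorem 3.2.** *Assume (A1)–(A2), (A4)–(A5). Under each admissible $u$, the process has a unique invariant probability measure $\mu_u$. It is equivalent to Lebesgue measure, and $\lambda=\int g\,d\mu_u$ in (3.1).*

**Proof.** Let $\mu_u(A)$ be the value of $\lambda$ for $g=I_A$. By (3.3), $\mu_u$ is a setwise limit of probability measures, and so is a probability measure by Nikodym's theorem [13, III.7.4]. Uniform approximation by simple functions gives $\lambda=\int g\,d\mu_u$.

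The functions $g$ and $x\mapsto E_x^ug(x(t))$ have the same limit in (3.3), so $\mu_u$ is invariant. Integrating (3.3) against any invariant probability measure shows that it equals $\mu_u$.

If $A$ is Lebesgue null, then $(0,0)$ solves (3.1) for $g=I_A$, so $\mu_u(A)=0$. If $\mu_u(A)=0$, then $\mathscr L^uV=-I_A$, and $A$ is Lebesgue null by Lemma 2.1. Q.E.D.

## 4. Existence of an Optimal Control

The following is Theorem 4.4 of [1], with (A3) removed.

**Theorem 4.1.** *Assume (A1)–(A2), (A4)–(A5). Then an optimal admissible control exists.*

**Proof.** Choose $u_n$ with $\theta(u_n)\to\theta_*=\inf_u\theta(u)$. Passing to a subsequence, let $b^{u_n}\to\beta$ and $k^{u_n}\to\kappa$ in the weak star topology of $L_\infty$. Let $\mathscr L^\beta$ be the operator with $\beta$ in place of $b^u$. If $Z_n\to Z$ as in (F3), then $\mathscr L^{u_n}Z_n\to\mathscr L^\beta Z$ weakly, because the gradients converge locally uniformly.

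The numbers $m_n=\max_B|V_{u_n}|$ are bounded. Otherwise (3.2) and (F3) would give a limit of $V_{u_n}/m_n$ satisfying (3.5) with the operator $\mathscr L^\beta$, contrary to (F2). So a subsequence of $V_{u_n}$ converges to some $V\in\mathscr V$, and $\mathscr L^\beta V+\kappa=\theta_*$.

The function $k(x,z)+\nabla V(x)b(x,z)$ is Borel in $x$ and continuous in $z$ on the compact set $\mathscr U$. It therefore has a Borel minimizer $z=u(x)$ [14, Theorem 18.19]. For each $n$,

$$k^u+\nabla V\,b^u\le k^{u_n}+\nabla V\,b^{u_n}.$$

Passing to the limit, the left side is at most $\kappa+\nabla V\beta$ a.e. Hence $\mathscr L^uV+k^u\le\theta_*$, and by (3.6),

$$\mathscr L^u(V-V_u)\le\theta_*-\theta(u)\le0.$$

By Lemma 2.1 the left side vanishes. Thus $\theta(u)=\theta_*$. Q.E.D.

## 5. The Auxiliary Functions $V^u$ and $\psi^u$

We recall the definitions in [1, (5.5) and (6.1)]. Take open balls $G,G_1$ centered at $0$, with $K_1\subset\bar G\subset G_1$ and with boundaries $\Gamma,\Gamma_1$. Let $\tau_1$ be the hitting time of $\Gamma$. Let $\tau_{n+1}$ be the first time after $\tau_n$ at which the process returns to $\Gamma$, having visited $\Gamma_1$. Then

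$$V^u(x)=\lim_{n\to\infty}E_x^u\int_0^{\tau_n}[k^u(x(s))-\theta(u)]\,ds,\tag{5.1}$$

and $\psi^u$ is any Borel row vector function such that, for all $x$ and $t$,

$$\begin{gathered}V^u(x(t))-V^u(x)+\int_0^t[k^u(x(s))-\theta(u)]\,ds=\int_0^t\psi^u(x(s))\sigma(x(s))\,dw(s),\\ E_x^u\int_0^t|\psi^u(x(s))|^2ds<\infty .\end{gathered}\tag{5.2}$$

The only role of this section is to connect these definitions with (3.6).

**Theorem 5.1.** *Assume (A1)–(A2), (A4)–(A5). The limit (5.1) exists, and $V^u-V_u$ is constant. The function $\psi^u=\nabla V_u$ satisfies (5.2), and any other Borel function that does so equals it a.e.*

**Proof.** Apply (F4) to the solution of (F1) with $g=1$, $\phi=0$. This shows that the mean exit time from a ball is bounded over starting points in the ball. For $x\notin G$, (A4) and Itô's formula give $E_x^u\tau_1\le W_1(x)/\varepsilon$. So $E_x^u\tau_n<\infty$ for all $x$ and $n$, by the strong Markov property. By (2.3), the expectation in (5.1) equals

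$$V_u(x)-h_n(x),\qquad\text{where }h_n(x)=E_x^uV_u(x(\tau_n)).$$

We must show that $h_n$ converges to a constant.

Let $\tau'$ be the exit time from $G_1$. For bounded Borel $\phi$ on $\Gamma_1$, put $H\phi(x)=E_x^u\phi(x(\tau'))$, $x\in G_1$. Then $H\phi\in\mathscr S(G_1)$ and $\mathscr L^uH\phi=0$. Indeed, this holds for continuous $\phi$ by (F1) and (F4), and by (F3) it is preserved under bounded pointwise limits of $\phi$.

Let $\underline c_n$ and $\overline c_n$ be the infimum and supremum of $h_n$ on $\Gamma$. The strong Markov property gives

$$h_n(x)=E_x^uh_n(x(\tau_1))\ \text{ on }R^r,\qquad h_{n+1}=Hh_n\ \text{ on }\Gamma .$$

So $h_n$ and $Hh_n$ take all their values in $[\underline c_n,\overline c_n]$, and these intervals decrease to some $[\underline c,\overline c]$. By (F3), a subsequence of $Hh_n$ converges in $G_1$, uniformly on $\Gamma$, to a solution of $\mathscr L^uZ=0$. This solution satisfies $\underline c\le Z\le\overline c$ and attains both bounds on $\Gamma$. By (F2), $\underline c=\overline c$. Thus $h_n\to\underline c$, and $V^u=V_u-\underline c$.

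The first line of (5.2), with $\psi^u=\nabla V_u$, is now (F4). By (2.2), its left side, stopped at $\rho_n$, is bounded in $L_2$ uniformly in $n$. The Itô isometry and (A1) then give the second line.

If $\psi$ also satisfies (5.2), the isometry shows that the process spends zero time in $A=\{\psi\ne\nabla V_u\}$. Then $\mu_u(A)=0$ by (3.3), and $A$ is Lebesgue null by Theorem 3.2. Q.E.D.

## 6. The Maximum Principle

**Theorem 6.1.** *Assume (A1)–(A2), (A4)–(A5). Let $u$ be admissible, and define $e^{u,v}$ as in (1.3).*

*(i) If $v$ is admissible and $e^{u,v}>0$ on a set of positive Lebesgue measure, then $\theta(\bar v)<\theta(u)$ for some admissible $\bar v$.*

*(ii) The control $u$ is optimal if and only if $e^{u,v}\le0$ a.e. for every admissible $v$.*

**Proof.** By Theorem 5.1 we may take $\psi^u=\nabla V_u$. For any admissible $v$, (3.6) gives $\mathscr L^vV_u+k^v=\theta(u)-e^{u,v}$. Subtracting the equation (3.6) for $v$,

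$$\mathscr L^v(V_u-V_v)=\theta(u)-\theta(v)-e^{u,v}.\tag{6.1}$$

Since $V_u-V_v\in\mathscr V$, Lemma 2.1 shows that the right side of (6.1) vanishes a.e. whenever it has one sign a.e.

For (i), let $A=\{e^{u,v}>0\}$, and put $\bar v=v$ on $A$ and $\bar v=u$ elsewhere. Then $e^{u,\bar v}=I_Ae^{u,v}$. If $\theta(\bar v)\ge\theta(u)$, the right side of (6.1) for $\bar v$ is nonpositive everywhere and negative on $A$, which is impossible. This proves (i), and with it the necessity in (ii).

For the sufficiency, let $e^{u,v}\le0$ a.e. If $\theta(v)<\theta(u)$, the right side of (6.1) is positive a.e., which is again impossible. So $\theta(u)\le\theta(v)$. Q.E.D.
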